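\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\fin}{\hfill$\blacksquare$}
\begin{document}
\title{Exactness of the Riemannian barycentre \\ for invariant classes of costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\titlerunning{Exactness of the Riemannian barycentre}
\maketitle

\begin{abstract}
Let $M$ be an irreducible, simply-connected, compact Riemannian symmetric space. Said and Manton showed that the barycentre of the Gibbs distribution of a cost function equals its unique, non-degenerate minimum $x^*$, if the cost is geodesically symmetric about $x^*$ and the temperature $T$ is low. The present work determines when these two hypotheses can be removed, for costs $h\circ U$. Here, $h$ is smooth with $h'>0$, and $U$ ranges over a finite-dimensional linear space $V$ which separates points and is invariant by geodesic symmetries. If $V$ is the space of height functions of a symmetric R-space, both hypotheses can be removed. For every other $V$, neither can. First, there is a symmetric cost $h\circ U$ whose minimum fails to be a barycentre at some temperature. Second, for almost every $U\in V$, the barycentre is at a distance at least of order $T$ from $x^*$, as $T\to0$. In the first statement, $h$ can be taken to be the identity, with one possible exception $V$ on each space of root type $A_r$ ($r\geq2$), $B_3$ or $G_2$.
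\keywords{Riemannian barycentre $\cdot$ Gibbs distribution $\cdot$ symmetric R-space.}
\end{abstract}

Let $U$ be a smooth function on a simply-connected compact symmetric space $M$, whose global minimum $x^*$ is unique and non-degenerate. Said and Manton~\cite{sm1}\cite{sm2} proposed to look for $x^*$ by computing the barycentre of $P_T\propto\exp(-U/T)$. Building on the uniqueness theorems of Karcher and Afsari~\cite{karcher}\cite{afsari}, they proved that this barycentre is exactly $x^*$, under two hypotheses\,: $U$ is geodesically symmetric about $x^*$, and $T$ is below a threshold which depends on $U$.

Can either hypothesis be removed? The question matters in practice, since symmetry is a strong constraint, and sampling becomes harder at low temperature. For densities which decrease with the distance to a point, that point is known to be the barycentre, with no condition of concentration. This was shown by McCormack and Hoff for two-point homogeneous spaces~\cite{mh}, and by Aveni, Bladt and Mukherjee for symmetric spaces~\cite{abm}. These results do not apply to anisotropic costs, and do not say for which costs the conclusion fails.

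The present work answers the question for all invariant finite-dimensional classes of costs, taken up to increasing reparameterisation, when $M$ is irreducible. These classes are defined in Section~\ref{sec:classes}, where certain ones, the height classes, are singled out. The main result is Proposition~\ref{prop:counter}, in Section~\ref{sec:counter}\,: every other class contains a symmetric cost for which the barycentre is wrong. Proposition~\ref{prop:bias}, in Section~\ref{sec:bias}, bounds the error from below when symmetry is dropped instead. Proposition~\ref{prop:height}, in Section~\ref{sec:dichotomy}, shows that height classes are true exceptions to both statements.

\section{Classes of costs}\label{sec:classes}
Throughout, $M$ is an irreducible, simply-connected, compact Riemannian symmetric space, of rank $r$, and $s_x$ is the geodesic symmetry about $x$. The barycentres of a probability distribution $\nu$ are the global minima of
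$$
\E_\nu(x)=\frac12\int_M d^2(x,z)\,\nu(dz)
$$
The Gibbs distribution of a cost $U$ is $P_T(dz)\propto\exp(-U(z)/T)\,\mathrm{vol}(dz)$, and $\E_T$ stands for $\E_{P_T}$. A smooth cost $U$ will be called \emph{admissible} if it has a unique global minimum $x^*$, and $\nabla^2U(x^*)$ is positive-definite. It will be called \emph{symmetric} if, moreover, $U\circ s_{x^*}=U$. A \emph{reparameterisation} is a smooth $h:\mathbb R\to\mathbb R$ with $h'>0$. Replacing $U$ by $h\circ U$ preserves both properties, and does not change the optimisation problem.

A \emph{class} is a finite-dimensional linear space $V$ of smooth real functions on $M$, each with zero integral, which separates points and is invariant by all the $s_x$. Invariance means that the class gives no information on the position of $x^*$. For example, spherical harmonics of a given odd degree form a class on a sphere.

A class $V$ is a \emph{height class} if
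\begin{equation}\label{eq:height}
U\in V\ \mbox{ and }\ \nabla U(x)=0\quad\Longrightarrow\quad U\circ s_x=U
\end{equation}
To explain this name, equip any class $V$ with a multiple of the $L^2$ scalar product, and define $\iota:M\to V$ by $\langle U,\iota(x)\rangle=U(x)$. This mapping is injective and equivariant, and its image lies in a sphere centred at $0$. Since $M$ is irreducible, the multiple can be chosen so that $\iota$ is an isometric embedding. Its normal space at $x$ is
\begin{equation}\label{eq:normal}
N_x=\lbrace U\in V:\nabla U(x)=0\rbrace
\end{equation}
Thus, (\ref{eq:height}) says that $s_x$ acts on $V$ as the reflection through $N_x$. In other words, $\iota(M)$ is extrinsically symmetric, and $V$ is its space of height functions. By a theorem of Ferus~\cite{ferus}, compact extrinsically symmetric submanifolds are the standard embeddings of symmetric R-spaces. The following lemma is essentially due to Loos~\cite{loos} (see also~\cite{ehq}). Here, $C_1=A_1$ and $C_2=B_2$.

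\begin{lemma}\label{lem:height}
$M$ carries a height class if and only if its restricted root system is of type $C_r$ or $BC_r$. In this case, it carries exactly one.
\end{lemma}

The spaces in question are the spheres, the Hermitian symmetric spaces, the quaternionic Grassmann manifolds, the groups $Sp(r)$ and the Cayley plane.

\section{Symmetry without low temperature}\label{sec:counter}
Outside of height classes, symmetry alone does not make the barycentre exact.

\begin{proposition}\label{prop:counter}
let $V$ be a class which is not a height class. The following hold,\\[0.1cm]
\textbf{(i)} there exist a symmetric admissible $U\in V$, a reparameterisation $h$, and $T>0$, such that the minimum $x^*$ of $U$ is not a barycentre of the Gibbs distribution of $h\circ U$ at temperature $T$.\\[0.1cm]
\textbf{(ii)} $h$ can be taken to be the identity, except possibly when the restricted root system is of type $A_r$ ($r\geq2$), $B_3$ or $G_2$, and $V$ is one particular class on $M$.
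\end{proposition}

The class in \textit{(ii)} will be called the \emph{simplex class}. It is identified in Section~\ref{sec:proofcounter}. On $SU(r+1)$, it consists of the functions $x\mapsto\re\mathrm{tr}(Cx)$, where $C$ is a complex matrix.

Two constructions are involved. The first one uses highest weight vectors, to obtain a cost whose minima form a finite subgroup of a maximal flat. A study of the weight lattice shows this subgroup can be chosen so that its points are not barycentres, in all but the simplex case. The second construction treats the simplex class. It produces a symmetric cost whose minimum is on the point of splitting into nearby minima. In both cases, a small perturbation then makes the cost admissible.

\section{Low temperature without symmetry}\label{sec:bias}
The same classes are those for which low temperature alone is insufficient.

\begin{proposition}\label{prop:bias}
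let $V$ be a class which is not a height class. Then, Lebesgue-almost every $U\in V$ is admissible and verifies
\begin{equation}\label{eq:bias}
\liminf_{T\to0}\ d(\bar x_T,x^*)/T\,>\,0
\end{equation}
where $\bar x_T$ is any barycentre of the Gibbs distribution $P_T$ of $U$.
\end{proposition}

The order $T$ is exact. Indeed, the proof shows that $\nabla\E_T(x^*)=O(T)$, while Proposition 2 of~\cite{sm1} gives a uniform lower bound on $\nabla^2\E_T$, for small $T$, on a ball which contains $x^*$ and $\bar x_T$.

\section{Consequences for optimisation}\label{sec:dichotomy}
For a height class, an admissible cost is automatically symmetric, by (\ref{eq:height}). The restriction on temperature also disappears.

\begin{proposition}\label{prop:height}
let $V$ be a height class, $U\in V$, and $h$ a reparameterisation. For any $T>0$, let $P_T$ be the Gibbs distribution of $h\circ U$. Then, every local minimum of $\E_T$ is a global minimum of $U$. In particular, if $U$ has a unique global minimum, this is the unique barycentre of $P_T$.
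\end{proposition}

Taken together, the three propositions give the following.

\begin{corollary}
for a class $V$, the following are equivalent,\\[0.1cm]
\textbf{(i)} $V$ is a height class.\\[0.1cm]
\textbf{(ii)} for every symmetric admissible $U\in V$ and every reparameterisation $h$, the minimum of $U$ is a barycentre of the Gibbs distribution of $h\circ U$, at all temperatures.\\[0.1cm]
\textbf{(iii)} for every admissible $U\in V$, the minimum of $U$ is a barycentre of the Gibbs distribution of $U$, at all sufficiently low temperatures.
\end{corollary}

The two explicit costs considered in~\cite{sm1} belong to classes on opposite sides of this dichotomy.\\[0.1cm]
\indent\textbf{Example 1\,:} on a complex Grassmann manifold, viewed as a set of projectors $x$, consider the functions $-\mathrm{tr}(Cx)$, with $C$ Hermitian of trace zero. A projector $x$ is stationary exactly when it commutes with $C$, and then so does the reflection $2x-I$. Thus, these functions form a height class. If the principal subspace of $C$ is unique, it is the barycentre at every temperature.\\[0.1cm]
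\indent\textbf{Example 2\,:} the experiment in~\cite{sm1} uses the cost $-P_9(x_3)$ on $S^2$, where $P_9$ is a Legendre polynomial. The same class, of spherical harmonics of degree $9$, contains
$$
U(x)=-\re(x_3+ix_1)^9-\eta\,P_9(x_3)
$$
For $\eta>0$, this is symmetric and admissible, with $x^*=(0,0,1)$. For $\eta=0$, it has nine minima, equally spaced on a great circle. Then, as $T\to0$, $\E_T(x^*)$ tends to $40\pi^2/243$, while $\E_T(0,1,0)$ tends to the smaller value $\pi^2/8$. Therefore, if $T$ is small, and $\eta$ is small enough in terms of $T$, the point $x^*$ is not a barycentre.\\[0.1cm]
\indent One question is not settled here\,: whether the reparameterisation in Proposition~\ref{prop:counter} is really needed for the simplex class.

\section{Proofs}\label{sec:proofs}
This section collects standard facts, constructs the functions from which the counterexamples are made, and proves Lemma~\ref{lem:height}.

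\subsection{Background}
Fix $o\in M$ and write $\Exp$ for $\Exp_o$. Let $G$ be the identity component of the isometry group, which is generated by the products $s_xs_y$. Let $K$ be the isotropy group of $o$, and $\mathfrak g=\mathfrak k+\mathfrak p$ the Cartan decomposition. Extend the scalar product of $\mathfrak p\simeq T_oM$ to an invariant scalar product on $\mathfrak g$. Let $\mathfrak a\subset\mathfrak p$ be maximal Abelian, $\Delta\subset\mathfrak a$ the restricted root system, and $W$ its Weyl group, which acts irreducibly on $\mathfrak a$.

It is convenient to use the reduced root system
$$
R=\lbrace2\alpha:\alpha\in\Delta,\ 2\alpha\notin\Delta\rbrace
$$
with coroots $\beta^\vee=2\beta/|\beta|^2$ and weight lattice $\Lat$. It is of type $C_r$ when $\Delta$ is of type $C_r$ or $BC_r$, and of the same type as $\Delta$ otherwise. The metric will be rescaled, when needed, so that $R$ has its usual coordinates~\cite{bourbaki}.\\[0.1cm]
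\indent\textbf{The flat\,:} $\Exp(a)=o$, for $a\in\mathfrak a$, if and only if $\langle\mu,a\rangle\in2\pi\mathbb Z$ for all $\mu\in\Lat$ (\cite{helgason}, Chapter VII). Thus, the flat $\Exp(\mathfrak a)$ is a torus with character lattice $\Lat$. By~\cite{crittenden}, $d(o,\Exp\,a)=|a|$ if and only if $a$ belongs to
$$
Q=\lbrace a\in\mathfrak a:|\langle\beta,a\rangle|\leq2\pi\mbox{ for all }\beta\in R\rbrace
$$
A point of $\Exp(\partial Q)$ is called a cut point. It is joined to $o$ by at least two minimising geodesics. Indeed, if $\langle\beta,a\rangle=2\pi$, the reflected vector $a-2\pi\beta^\vee$ has the same norm and the same image as $a$. An element of order two of the flat is a cut point, since it is reached by both $a$ and $-a$.\\[0.1cm]
\indent\textbf{Killing fields\,:} for $X\in\mathfrak g$ and $z=g\cdot o$, the Killing field of $X$ has at $z$ a value $X_z$, whose norm is that of the projection of $X$ onto $\mathrm{Ad}(g)\,\mathfrak p$. For $H\in\mathfrak a$, with centraliser $Z_H$ in $G$,
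\begin{equation}\label{eq:centraliser}
\lbrace z:|H_z|=|H|\rbrace\,=\,Z_H\cdot o\,=\,\Exp\lbrace X\in\mathfrak p:[X,H]=0\rbrace
\end{equation}
To see this, recall that $G$-conjugate elements of $\mathfrak p$ are $K$-conjugate, because a closed Weyl chamber of $\mathfrak a$ lies in a closed Weyl chamber of $G$. Thus, if $\mathrm{Ad}(g^{-1})H\in\mathfrak p$, then $g\in Z_HK$. The second equality holds since $Z_H$ is connected and stable by the Cartan involution.\\[0.1cm]
\indent\textbf{Weights\,:} a complex function $\psi$ has weight $\mu\in\mathfrak a$ if $\psi\circ\exp(a)=e^{i\langle\mu,a\rangle}\psi$ for all $a\in\mathfrak a$. By the Cartan-Helgason theorem (\cite{gga}, Chapter V), $L^2(M,\mathbb C)$ is a sum of inequivalent irreducible $G$-modules, one for each dominant $\lambda\in\Lat$. The weights of largest norm in such a module form the orbit $W\lambda$. Complex conjugation and $s_o$ both change the signs of weights. Accordingly, each class is a direct sum of real invariant spaces $V_\lambda$, with $\lambda\neq0$. The complexification of $V_\lambda$ is the sum of one irreducible module and its conjugate. The space $V_\lambda$ is determined by its set of weights of largest norm,
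$$
\Omega_\lambda=W\lambda\cup(-W\lambda)
$$
Every element of $\mathfrak p$ is conjugate to an element of $\mathfrak a$. Therefore, for $f\in V_\lambda\otimes\mathbb C$ and $X\in\mathrm{Ad}(G)\,\mathfrak p$,
\begin{equation}\label{eq:freq}
t\mapsto f\circ\exp(tX)\ \mbox{ is a finite sum of terms }e^{i\xi t}f_\xi\,,\mbox{ with }|\xi|\leq|\lambda||X|
\end{equation}
The operator $\mathcal Df(x)=\frac12\int d^2(x,z)f(z)\,\mathrm{vol}(dz)$ is real, self-adjoint, and commutes with $G$. Hence, it acts as a scalar on each $V_\lambda$ and on constants. It also commutes with Killing fields, so it is bounded on each $C^k(M)$. In particular, $\E_T$ is smooth.\\[0.1cm]
\indent\textbf{Comparison\,:} since $M$ has non-negative curvature, Toponogov's theorem~\cite{ce} gives
\begin{equation}\label{eq:hinge}
d(\Exp_xv,\Exp_xw)\leq|v-w|\quad\mbox{ whenever }d(x,\Exp_xw)=|w|
\end{equation}
For a distribution $\nu$, choose measurably a shortest $w(z)$ with $\Exp_xw(z)=z$, and let $m=\int w\,d\nu$. Then,
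\begin{equation}\label{eq:upper}
\E_\nu(\Exp_xv)\,\leq\,\E_\nu(x)-\langle m,v\rangle+\tfrac12|v|^2
\end{equation}
If $x$ is a barycentre, it follows that $m=0$ for every such choice. Consequently, \emph{$o$ is not a barycentre of any distribution with an atom at a cut point}. This is a special case of a result of Le and Barden~\cite{lebarden}.

\subsection{Functions of extreme weight}
The fact that a highest weight vector has its largest modulus on the flat goes back to Clerc~\cite{clerc}. The following version has a short proof.

\begin{lemma}\label{lem:psi}
for each $\mu\in\Omega_\lambda$, there exists $\psi_\mu\in V_\lambda\otimes\mathbb C$, of weight $\mu$, such that\\[0.1cm]
\textbf{(i)} $\psi_\mu(o)=1$, $\psi_\mu\circ s_o=\overline{\psi_\mu}$, and $|\psi_\mu(z)|\leq|\mu_z|/|\mu|\leq1$ for all $z\in M$.\\[0.1cm]
\textbf{(ii)} $\psi_\mu\circ\exp(X)=\psi_\mu$, if $X\in\mathfrak p$ commutes with $\mu$ and is orthogonal to $\mu$.
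\end{lemma}
\textbf{Proof of \textit{(i)}\,:} let $\psi\in V_\lambda\otimes\mathbb C$ have weight $\mu$, with $\sup|\psi|=1$. Bernstein's inequality~\cite{boas} states that $\sup|f'|\leq\sigma\sup|f|$, for an exponential sum $f$ with frequencies in $[-\sigma,\sigma]$. By (\ref{eq:freq}), it gives $|d\psi(v)|\leq|\mu||v|$ for any tangent vector $v$. Since $d\psi(\mu_z)=i|\mu|^2\psi(z)$, the inequality in \textit{(i)} holds for $\psi$.

By this inequality and (\ref{eq:centraliser}), $|\psi|$ attains its maximum at $g\cdot o$, for some $g\in Z_\mu$. The only weight $\mu'$ with $\langle\mu',\mu\rangle=|\mu|^2$ is $\mu$. Thus, the functions of weight $\mu$ form an eigenspace of the Killing field of $\mu$, and this is preserved by $Z_\mu$. Replacing $\psi$ by a multiple of $\psi\circ g$, it may be assumed that $\psi(o)=1=\sup|\psi|$. Now, take $\psi_\mu=\frac12(\psi+\overline{\psi\circ s_o})$, which again has weight $\mu$ and supremum norm $1$.\fin\\[0.2cm]
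\textbf{Proof of \textit{(ii)}\,:} $X$ acts on this same eigenspace, as a skew-Hermitian operator. If $i\xi$ is an eigenvalue, (\ref{eq:freq}) applied to $\mu+sX$ gives
$$
|\mu|^2+s\xi\,\leq\,|\mu|\left(|\mu|^2+s^2|X|^2\right)^{1/2}\quad\mbox{ for all }s\in\mathbb R
$$
Therefore, $\xi=0$.\fin

\subsection{Proof of Lemma \ref{lem:height}}
Assume $R$ is of type $C_r$, with long roots $\pm2e_j$ for an orthonormal basis $(e_j)$. Then, $\Lat=\mathbb Z^r$ and $Q=[-\pi,\pi]^r$. The restriction of a function in $V_{e_1}$ to the flat has frequencies in $\mathbb Z^r$ of norm at most $1$. Thus, for $U\in V_{e_1}$ and $k\in K$,
\begin{equation}\label{eq:clifford}
U(\Exp(k\cdot a))=U(o)+\sum_{j=1}^r\left[\,b_j\sin a_j+c_j(1-\cos a_j)\,\right]
\end{equation}
where $b_j=\langle\nabla U(o),k\cdot e_j\rangle$ and $c_j=\nabla^2U(o)(k\cdot e_j,k\cdot e_j)$. Every point of $M$ is of the form $\Exp(k\cdot a)$, and $o$ is arbitrary, so (\ref{eq:height}) follows. The functions $\psi_{e_j}$ separate the points of the flat, so $V_{e_1}$ separates the points of $M$. It is therefore a height class.

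Conversely, let $V$ be a height class. By~\cite{ehq}, each maximal flat of a compact extrinsically symmetric submanifold is a product of round circles, lying in orthogonal planes. In particular, the coroot lattice is rectangular. Its shortest vectors are the coroots of long roots, so non-proportional long roots are orthogonal, and $R$ is of type $C_r$. Moreover, functions in $V$ have only the frequencies $0$ and $\pm e_j$ on the flat. If $V_\lambda\subset V$, then $\psi_\lambda$ has frequency $\lambda$. Thus, $V=V_{e_1}$.\fin

\section{Proof of Proposition \ref{prop:counter}}\label{sec:proofcounter}
It is enough to find $U_*\in V+\mathbb R$, invariant by $s_o$ and with a global minimum at $o$, such that $o$ is not a barycentre of some Gibbs distribution of $h\circ U_*$. This minimum need not be unique or non-degenerate. Indeed, the function
$$
\phi(z)=\tfrac12|\iota(z)-\iota(o)|^2=|\iota(o)|^2-\langle\iota(o),\iota(z)\rangle
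$$
belongs to $V+\mathbb R$, and is symmetric and admissible, with minimum at $o$. The same is then true of $U_*+\eta\phi$, for any $\eta>0$. A strict inequality $\E_T(y)<\E_T(o)$ persists for small $\eta$, and additive constants play no role.

If $\Omega\subset\Omega_\lambda$ spans $\mathfrak a$, define
$$
\Gamma(\Omega)=\Exp\lbrace a\in\mathfrak a:\langle\mu,a\rangle\in2\pi\mathbb Z\mbox{ for all }\mu\in\Omega\rbrace
$$
This is a finite subgroup of the flat, whose order is the index in $\Lat$ of the lattice generated by $\Omega$. Say that $\lambda$ is \emph{obstructed} if, for some such $\Omega$, the point $o$ is not a barycentre of the uniform distribution on $\Gamma(\Omega)$. This is the case whenever $\Gamma(\Omega)$ contains a cut point.

Say that $\lambda$ is \emph{of simplex type} if $\Omega_\lambda$ is one of the following\,: the weights of the standard representation of $A_r$ ($r\geq2$) and their opposites, the spin weights of $B_3$, or the short roots of $G_2$. The corresponding $V_\lambda$ is the simplex class. The proof relies on four claims.\\[0.1cm]
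\indent\textbf{First claim\,:} if $\lambda$ is obstructed, a suitable $U_*$ exists in $V_\lambda$, with $h$ the identity.\\[0.1cm]
\indent\textbf{Second claim\,:} if $R$ is of type $C_r$, every $\lambda\neq0$ other than the $\pm e_j$ is obstructed.\\[0.1cm]
\indent\textbf{Third claim\,:} if $R$ is not of type $C_r$, every $\lambda\neq0$ is obstructed or of simplex type.\\[0.1cm]
\indent\textbf{Fourth claim\,:} if $\lambda$ is of simplex type, suitable $U_*\in V_\lambda+\mathbb R$ and $h$ exist.\\[0.1cm]
By the second and third claims, a class which is not a height class either has an obstructed summand, or is the simplex class. The first and fourth claims then give both parts of the proposition.\\[0.2cm]
\indent\textbf{Proof of first claim\,:} let $U_*=-\sum_{\mu\in\Omega}\re\psi_\mu$. By Lemma~\ref{lem:psi}, this is invariant by $s_o$, and its minima are the points $z$ where $\psi_\mu(z)=1$ for all $\mu\in\Omega$. At such a point $z=g\cdot o$, each $\mu\in\Omega$ lies in $\mathrm{Ad}(g)\,\mathfrak p$, and so does all of $\mathfrak a$. By (\ref{eq:centraliser}), with $H$ regular, $z$ belongs to the flat. The set of minima is therefore exactly $\Gamma(\Omega)$.

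The isometries $\exp(a)$, with $\Exp(a)\in\Gamma(\Omega)$, preserve $U_*$ and act transitively on $\Gamma(\Omega)$. Thus, as $T\to0$, the Gibbs distribution of $U_*$ converges weakly to the uniform distribution $\nu$ on $\Gamma(\Omega)$. If $\E_\nu(y)<\E_\nu(o)$, then $\E_T(y)<\E_T(o)$ for small $T$.\fin\\[0.2cm]
\indent The next two proofs use a \emph{parity test}\,: if a non-empty, linearly independent subset of $\Omega_\lambda$ has its sum in $2\Lat$, then $\lambda$ is obstructed. Indeed, extend this subset to a basis $\Omega\subset\Omega_\lambda$ of $\mathfrak a$. This basis is dependent modulo $2\Lat$, so $\Gamma(\Omega)$ has even order, and contains an element of order two.\\[0.2cm]
\indent\textbf{Proof of second claim\,:} if $\lambda\in\mathbb Z^r$ has at least two non-zero coordinates, change the sign of one of them, and apply the parity test to the resulting pair of weights. If $\lambda\in2\Lat$, apply it to $\lambda$ alone. There remains $\lambda=le_1$, with $l\geq3$ odd. For $\Omega=\Omega_\lambda$, let $\Exp(a)$, with $a\in Q$, be uniformly distributed on $\Gamma(\Omega)$. Then, $a_1$ is uniform on the multiples of $2\pi/l$ in $[-\pi,\pi]$, so
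\begin{equation}\label{eq:moment}
E\,a_1^2=\frac{\pi^2}3\left(1-l^{-2}\right)\geq\frac{8\pi^2}{27}>\frac{\pi^2}4
\end{equation}
The vector $e_1$, together with its root space in $\mathfrak p$, is tangent to a totally geodesic unit sphere (a Helgason sphere, see~\cite{helgason}, Chapter VII, \S11). Take a unit vector $v$ in this root space, and let $y=\Exp(\frac\pi2v)$. The isometries $\exp(te_1)$ rotate the sphere and fix $y$. By (\ref{eq:hinge}),
$$
d^2(y,\Exp\,a)=d^2(y,\Exp(a-a_1e_1))\leq\frac{\pi^2}4+|a|^2-a_1^2
$$
By (\ref{eq:moment}), the expectation of the right-hand side is less than that of $|a|^2=d^2(o,\Exp\,a)$. Thus, $o$ is not a barycentre.\fin\\[0.2cm]
\indent\textbf{Proof of third claim\,:} assume $\lambda$ is dominant and not obstructed. Since $R$ is not of type $C_r$, there are long roots $\beta,\gamma$ with $\langle\beta,\gamma^\vee\rangle=1$.

First, $\lambda$ is primitive in $\Lat$. Otherwise, $\lambda\in l\Lat$, where $l\geq3$ is odd by the parity test. Let
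$$
a=\frac{2\pi}l\left(\frac{l-1}2\,\beta^\vee+\gamma^\vee\right)
$$
Then, $\langle\beta,a\rangle=2\pi$. Any root $\beta'\neq\pm\beta$ has $|\langle\beta',\beta^\vee\rangle|\leq1$ and $|\langle\beta',\gamma^\vee\rangle|\leq2$, so $|\langle\beta',a\rangle|\leq\pi(l+3)/l\leq2\pi$. Thus, $\Exp(a)$ is a cut point in $\Gamma(\Omega_\lambda)$, a contradiction.

Suppose next that $\lambda$ is proportional to a root. Every root pairs to $1$ with some coroot, and is therefore primitive. Hence, $\lambda$ is a root. If $a\in Q$ is non-zero and $\Exp(a)\in\Gamma(\Omega)$, then $\langle\mu,a\rangle=\pm2\pi$ for some root $\mu\in\Omega$, so $\Exp(a)$ is a cut point. Thus, every spanning subset of $\Omega_\lambda$ generates $\Lat$. The root and weight lattices then coincide, so $R$ is $E_8$, $F_4$ or $G_2$. The long roots of $F_4$ and of $G_2$ generate proper sublattices. So do the roots $\pm e_i\pm e_j$ of $E_8$, and the short roots $\pm e_i$ of $F_4$. Only the short roots of $G_2$ remain.

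Suppose finally that $\lambda$ is not proportional to a root. If $\langle\lambda,\beta^\vee\rangle$ were even and non-zero for some root $\beta$, the parity test would apply to $\lambda$ and $\lambda-\langle\lambda,\beta^\vee\rangle\beta$. Hence, each such pairing is zero or odd. The sum of the simple coroots along a path in the Dynkin diagram is a coroot. If $\lambda$ had two non-zero Dynkin labels, a shortest path between two such labels would give a non-zero even pairing. Thus, being primitive, $\lambda$ is a fundamental weight. Every positive coroot is reached from a simple one by adding simple coroots, one at a time, through coroots. Since the pairing never equals $2$, it never exceeds $1$. That is, $\lambda$ is minuscule.

The minuscule weights are listed in~\cite{bourbaki} (Chapter VIII, \S7.3). They may be considered up to sign and up to automorphisms of $R$. In the following, $e_I=\sum_{i\in I}e_i$, projected onto the hyperplane of zero coordinate sum.
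\begin{itemize}
\item $A_{N-1}$, weights $e_I$ with $|I|=k$ and $2\leq k\leq N/2$. For $k=2$, the parity test applies to $I=12,13,23$. For $k\geq3$ and $N\geq7$, it applies to $I=123,145,246,356$, each completed by the indices $7,\ldots,k+3$. Independence is not affected by the projection, since the index $N$ is not used. For $k=3$ and $N=6$, the vector $\frac{2\pi}3(2,2,-1,-1,-1,-1)$ gives a cut point in $\Gamma(\Omega_\lambda)$.
\item $B_r$ or $D_r$, $r\geq4$, spin or half-spin weights $\frac12(\pm1,\ldots,\pm1)$. The test applies to the sign patterns $({+}{+}{+}{+})$, $({+}{+}{-}{-})$, $({+}{-}{+}{-})$, $({+}{-}{-}{+})$, each completed by plus signs. Their sum is $(2,0,0,0,2,\ldots,2)$.
\item $D_r$, $r\geq4$, weights $\pm e_i$. The test applies to $e_1,\ldots,e_r$.
\item $E_6$. For a suitable orthonormal basis $e_1,\ldots,e_5$ of $\lambda^\perp$, the $27$ weights are $\lambda$, the $-\frac12\lambda\pm e_i$, and the $\frac14\lambda+\frac12\sum\pm e_i$ with an even number of minus signs. The test applies to $\lambda$ and the five $-\frac12\lambda+e_i$. Half of their sum is $(\frac14\lambda+\frac12\sum e_i)-\lambda$.
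\item $E_7$. The $56$ weights are the $\pm e_I$, for pairs $I\subset\lbrace1,\ldots,8\rbrace$. The test applies to $I=12,13,23,45,46,56$, whose sum is $-2e_{78}$.
\end{itemize}
The only cases left are $k=1$ for $A_r$, and the spin weights of $B_3$.\fin\\[0.2cm]
\indent\textbf{Proof of fourth claim\,:} in all three cases, $\Omega_\lambda=\lbrace\pm\mu_0,\ldots,\pm\mu_r\rbrace$, where the $\mu_j$ are the vertices of a regular simplex centred at $0$. Any $r$ of them form a basis of $\Lat$, and $\beta=\mu_0-\mu_1$ is a long root. In addition,
\begin{equation}\label{eq:simplex}
\langle\mu_0,\beta^\vee\rangle=-\langle\mu_1,\beta^\vee\rangle=1\qquad\mbox{and}\qquad|\lambda|^2|\beta^\vee|^2=\frac{2r}{r+1}<2
\end{equation}
Let $\mathfrak b\subset\mathfrak a$ be the span of $\mu_2,\ldots,\mu_r$, which is the hyperplane orthogonal to $\beta$. Its centraliser in $\mathfrak p$ is the orthogonal sum $\mathfrak b+\mathfrak s$, where $\mathfrak s$ is spanned by $\beta$ and the root space of $\beta/2$. Here, $S=\Exp(\mathfrak s)$ is a Helgason sphere, of radius $|\beta^\vee|$. Its points will be written $\Exp(\theta Y)$, with $Y\in\mathfrak s$ and $|Y|=|\beta^\vee|$.

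Write $\psi_j=\psi_{\mu_j}$, and consider the $s_o$-invariant functions
$$
U_0=\sum_{j=2}^r\left(1-\re\psi_j\right)\qquad U_1=\re(\psi_0-\psi_1)\qquad U_2=1-\re\psi_0
$$
All three vanish at $o$, and $U_0,U_2\geq0$.\\[0.1cm]
\indent\textit{Step 1\,: $U_0$ vanishes exactly on $S$, with positive-definite normal Hessian.}
By Lemma~\ref{lem:psi} \textit{(ii)}, $U_0$ is invariant by the isometries $\exp(X)$, $X\in\mathfrak s$, which preserve $S$. In particular, it vanishes on $S$.

Conversely, let $U_0(z)=0$. By Lemma~\ref{lem:psi} \textit{(i)} and (\ref{eq:centraliser}), with $H$ generic in $\mathfrak b$, one has $z=\exp(X)\cdot\Exp(b)$ for some $X\in\mathfrak s$ and $b\in\mathfrak b$. Then, $\langle\mu_j,b\rangle\in2\pi\mathbb Z$ for $j\geq2$. Choose $\theta$ with $\langle\mu_1,b-\theta\beta^\vee\rangle=0$. Since $\mu_1,\ldots,\mu_r$ is a basis of $\Lat$, it follows that $\Exp(b)=\Exp(\theta\beta^\vee)\in S$, and so $z\in S$.

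Finally, let $X\in\mathfrak p$ verify $\nabla^2U_0(o)(X,X)=0$. At $z=\Exp(tX)$, for any $H\in\mathfrak a$,
$$
|H_z|^2=|H|^2-t^2|[X,H]|^2+O(t^4)
$$
By Lemma~\ref{lem:psi} \textit{(i)}, $X$ must commute with $\mu_2,\ldots,\mu_r$, so $X\in\mathfrak b+\mathfrak s$. Then, $\psi_j(\Exp\,tX)=e^{it\langle\mu_j,X\rangle}$ for $j\geq2$, which forces $X\in\mathfrak s$. By invariance, the Hessian $A_y$ of $U_0$ is positive-definite on the normal space to $S$, at each $y\in S$.\\[0.1cm]
\indent\textit{Step 2\,: behaviour of $U_1$ and $U_2$ along $S$.}
The functions $\theta\mapsto U_i(\Exp\,\theta Y)$ are even and $2\pi$-periodic. By (\ref{eq:freq}) and (\ref{eq:simplex}), their frequencies are less than $\sqrt2$ in absolute value, so they are affine in $\cos\theta$. At the antipode $o'=\Exp(\pi\beta^\vee)$ of $o$ in $S$, $\psi_0=\psi_1=-1$. Hence, on $S$,
\begin{equation}\label{eq:onS}
U_1=0\qquad\mbox{and}\qquad U_2=1-\cos\theta
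\end{equation}
In particular, $\nabla U_1$ is normal to $S$. For $y\in S$, define
$$
q(y)=\tfrac12\left\langle A_y^{-1}\nabla U_1(y),\nabla U_1(y)\right\rangle
$$
By the invariance of $U_0$, $q(\Exp\,\theta Y)=\frac12\langle A_o^{-1}w(\theta),w(\theta)\rangle$, where $w(\theta)$ is the gradient at $o$ of $U_1\circ\exp(\theta Y)$. This even, $2\pi$-periodic function has frequencies less than $2\sqrt2<3$ in absolute value. It is thus a polynomial of degree at most $2$ in $\cos\theta$. It vanishes at $o$ and $o'$, since these are extrema of both $\re\psi_0$ and $\re\psi_1$. Therefore,
\begin{equation}\label{eq:q}
q(\Exp\,\theta Y)=c(Y)\sin^2\theta\qquad\mbox{where }c(Y)\geq0
\end{equation}
On the flat, $U_1=\cos\langle\mu_0,a\rangle-\cos\langle\mu_1,a\rangle$. The gradient of this expression at $a=\theta\beta^\vee$ is $-(\mu_0+\mu_1)\sin\theta$. Since $r\geq2$, $\mu_0+\mu_1\neq0$, and so $c(\beta^\vee)>0$.\\[0.1cm]
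\indent\textit{Step 3\,: construction of $U_*$.}
For $\varepsilon>0$ and $t\geq0$, let
$$
U_{\varepsilon,t}=U_0+\varepsilon U_1+\varepsilon^2t\,U_2
$$
By Step 1 and (\ref{eq:onS}), $U_0$ and $U_0+U_2$ are bounded below by positive multiples of $d^2(z,S)$ and $d^2(z,o)$, respectively. Since $U_1$ vanishes on $S$ and $\nabla U_1(o)=0$, $|U_1|$ is bounded by a multiple of $d(z,S)\,d(z,o)$. Thus, $U_1^2\leq C\,U_0(U_0+U_2)$ for some constant $C$, and
$$
\varepsilon|U_1|\leq\tfrac12U_0+\tfrac12C\varepsilon^2(U_0+U_2)
$$
When $C\varepsilon^2\leq1$, there is therefore a least $t_\varepsilon\in[0,C/2]$ such that $U_{\varepsilon,t_\varepsilon}\geq0$ on $M$. Let $\varepsilon\to0$ along a sequence for which $t_\varepsilon$ has a limit $t$. For $y\in S$ and $v$ normal to $S$,
\begin{equation}\label{eq:expansion}
\varepsilon^{-2}\,U_{\varepsilon,t_\varepsilon}(\Exp_y\,\varepsilon v)\ \longrightarrow\ \tfrac12\langle A_yv,v\rangle+\langle\nabla U_1(y),v\rangle+t\,U_2(y)
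\end{equation}
uniformly in $y$ and in bounded $v$. The minimum of the right-hand side over $v$ is $tU_2(y)-q(y)$, which must be non-negative. Letting $\theta\to0$ in (\ref{eq:onS}) and (\ref{eq:q}) shows that $t\geq2c(Y)$ for all $Y$. Hence, $t>0$ and
\begin{equation}\label{eq:quartic}
t\,U_2-q\,\geq\,\tfrac t2\,(1-\cos\theta)^2\qquad\mbox{on }S
\end{equation}
A zero $z$ of $U_{\varepsilon,t_\varepsilon}$ verifies $U_0(z)\leq\varepsilon|U_1(z)|$, so $d(z,S)=O(\varepsilon)$. By (\ref{eq:expansion}) and (\ref{eq:quartic}), these zeros can accumulate only at $o$.

Fix $\delta>0$ so small that $B(o,\delta)$ is convex, and $x\mapsto\frac12d^2(x,z)$ is smooth with Hessian at least $\frac12$, for $x,z\in B(o,2\delta)$. Let $U_*=U_{\varepsilon,t_\varepsilon}$, with $\varepsilon$ chosen so that $t_\varepsilon>0$ and all zeros of $U_*$ lie in $B(o,\delta)$. Then, \emph{either $U_*$ has a zero $p\neq o$, or $\nabla^2U_*(o)$ is degenerate}. Otherwise, $U_*$ would be bounded below by a positive multiple of $U_2$, and $t_\varepsilon$ would not be least.\\[0.1cm]
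\indent\textit{Step 4\,: choice of $h$.}
Let $p_T=Z^{-1}e^{-U_*/T}$ be the Gibbs density of $U_*$. Take a smooth $\chi:M\to[0,1]$, equal to $1$ on $B(o,\delta)$ and supported in $B(o,2\delta)$. As $T\to0$, $(1-\chi)p_T$ tends to $0$ in $C^2(M)$. Since $\mathcal D$ is bounded on $C^2(M)$, and by the choice of $\delta$,
$$
\E_T=\mathcal D(\chi p_T)+\mathcal D((1-\chi)p_T)
$$
is strongly convex on $B(o,\delta)$ for small $T$ (this splitting follows the idea of~\cite{sm1}, Proposition 2). Fix such a $T$. If $o$ does not minimise $\E_T$, the proof is finished.

Otherwise, let $\varphi(u)=B'-Bu-Z^{-1}e^{-u/T}$. Choose $B$, and then $B'$, so large that $\varphi'<0<\varphi$ near the range of $U_*$. Let $h$ be a reparameterisation equal to $-\log\varphi$ near this range. At temperature $1$, the Gibbs density of $h\circ U_*$ is proportional to $\varphi\circ U_*$. Since $\mathcal D$ acts as a scalar on $V_\lambda$, its barycentres are the global minima of
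$$
\mathcal D(\varphi\circ U_*)=c'+c''\,U_*-\E_T
$$
for some constants $c',c''$. If $U_*$ has a zero $p\neq o$, then $\E_T(p)>\E_T(o)$ by strong convexity, so this function is smaller at $p$ than at $o$. If $\nabla^2U_*(o)(X,X)=0$ for some $X\neq0$, then its Hessian at $o$ is negative in the direction $X$. In either case, $o$ is not a barycentre.\fin

\section{Proof of Proposition \ref{prop:bias}}
For $U\in N_x$, as in (\ref{eq:normal}), let $A=\nabla^2U(x)$. The third covariant derivative $\nabla^3U(x)$ is fully symmetric, because $\nabla U(x)=0$. Define $\tau(x,U)\in T_xM$ by
$$
\langle\tau(x,U),X\rangle=\mathrm{tr}\left[\,\mathrm{adj}(A)\,\nabla^3U(x)(X,\cdot,\cdot)\,\right]
$$
where $\mathrm{adj}$ denotes the adjugate. This is a polynomial function of $U\in N_x$.\\[0.1cm]
\indent\textbf{First claim\,:} if $U$ is admissible and $\tau(x^*,U)\neq0$, then (\ref{eq:bias}) holds.\\[0.1cm]
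\indent\textbf{Second claim\,:} if $V$ is not a height class, $\tau(x,\cdot)$ is not identically zero on any $N_x$.\\[0.1cm]
Assume these for now. The polynomial $\det A$ is also non-zero on $N_x$, since $A=-I$ for $U=\iota(x)$. Thus, the pairs $(x,U)$ with $\tau=0$ or $\det A=0$ form a null set in the normal bundle. The smooth mapping $(x,U)\mapsto U$, between manifolds of equal dimension, sends it to a null set of $V$. Moreover, the concave function $U\mapsto\min_x\langle U,\iota(x)\rangle$ is differentiable almost everywhere. Where it is differentiable, the minimum is unique, because $\iota$ is injective. The proposition follows.\\[0.2cm]
\indent\textbf{Proof of first claim\,:} in normal coordinates $v$ at $x^*$, the volume density is $1+O(|v|^2)$, and
$$
U=U(x^*)+\tfrac12\langle Av,v\rangle+\tfrac16\nabla^3U(x^*)(v,v,v)+O(|v|^4)
$$
Let $m_T=\int\Exp_{x^*}^{-1}(z)\,P_T(dz)$. Laplace's method, with $v=\sqrt T\,\xi$ and $\xi\sim N(0,A^{-1})$, gives
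$$
m_T=-\frac T6\,E\left[\,\xi\,\nabla^3U(x^*)(\xi,\xi,\xi)\right]+o(T)=-\frac{T}{2\det A}\,A^{-1}\tau(x^*,U)+o(T)
$$
Apply (\ref{eq:upper}) first at $x^*$, with $v=m_T$, and then at $\bar x_T$, where $m=0$. This yields
$$
\tfrac12|m_T|^2\,\leq\,\E_T(x^*)-\E_T(\bar x_T)\,\leq\,\tfrac12\,d^2(\bar x_T,x^*)
$$
and (\ref{eq:bias}) follows.\fin\\[0.2cm]
\indent\textbf{Proof of second claim\,:} assume $\tau$ vanishes on one $N_x$, and hence on all of them, by homogeneity. Let $x(s)$ be a smooth curve in $M$, and $U_s\in N_{x(s)}$ a parallel normal field. This means that $\dot U_s$ is orthogonal to $N_{x(s)}$, so it is tangent to $\iota(M)$. By equivariance, $\dot U_s\circ s_{x(s)}=-\dot U_s$, and the Hessian of $\dot U_s$ at $x(s)$ is zero. Thus, the covariant derivative of $A_s=\nabla^2U_s(x(s))$ is $\nabla^3U_s(\dot x,\cdot,\cdot)$, and
$$
\frac d{ds}\det A_s=\langle\tau(x(s),U_s),\dot x\rangle=0
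$$
The field $\iota(x(s))$ is itself normal and parallel, with Hessian $-I$. Replacing $U_s$ by $U_s-t\,\iota(x(s))$ shows that $\det(A_s+tI)$ is independent of $s$, for each $t$. The eigenvalues of $A_s$ are therefore constant. That is, $\iota(M)$ has constant principal curvatures, in the sense of~\cite{hot}.

The proof ends with the usual argument for reduction of codimension. Let $U\in N_x$, and transport $U_0=U-U\circ s_x$ in parallel along any curve starting at $x$. Here, $A_0=0$, so $A_s=0$ for all $s$. Differentiating the identity $\nabla U_s(x(s))=0$ gives $\nabla\dot U_s(x(s))=-A_s\dot x=0$. Thus, $\dot U_s$ is both normal and tangent, and $U_s=U_0$ for all $s$. Since the curve is arbitrary, $\nabla U_0$ vanishes everywhere, so $U_0=0$. This proves (\ref{eq:height}), and $V$ is a height class.\fin

\section{Proof of Proposition \ref{prop:height}}
By the proof of Lemma~\ref{lem:height}, $V=V_{e_1}$ and (\ref{eq:clifford}) holds. Write the density of $P_T$ as $\varphi\circ U$, where $\varphi'\leq-c_0<0$ on the range of $U$. The idea is to pair points by a reflection, as is usual for isotropic densities~\cite{mh}\cite{abm}, but to do so in one coordinate of a flat at a time.

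Recall the integral formula (\cite{gga}, Chapter I, \S5)
$$
\int_Mf\,d\mathrm{vol}=\int_K\int_Qf(\Exp(k\cdot a))\,J(a)\,da\,dk
$$
where $J$ is $W$-invariant and positive almost everywhere. In particular, $J$ is even in each coordinate $a_j$. Since $\nabla\E_T(o)=-\int\Exp^{-1}(z)\,P_T(dz)$, it follows from (\ref{eq:clifford}) that
$$
\langle\nabla U(o),\nabla\E_T(o)\rangle=-\sum_{j=1}^r\int_K\int_Qb_ja_j\,\varphi(u_j+b_j\sin a_j)\,J(a)\,da\,dk
$$
where $u_j$, the sum of the remaining terms in (\ref{eq:clifford}), is even in $a_j$. In the $j$th term, average over the two signs of $a_j$. By the mean value theorem,
$$
\tfrac12\,b_ja_j\left[\varphi(u_j-b_j\sin a_j)-\varphi(u_j+b_j\sin a_j)\right]\,\geq\,c_0\,b_j^2\,a_j\sin a_j
$$
Now, $a_j\sin a_j>0$ almost everywhere on $Q$. Also, $\int_Kb_j^2\,dk=|\nabla U(o)|^2/\dim M$, because $K$ acts irreducibly on $\mathfrak p$. Since $o$ is arbitrary, there is a constant $c>0$ such that
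\begin{equation}\label{eq:align}
\langle\nabla U,\nabla\E_T\rangle\,\geq\,c\,|\nabla U|^2\qquad\mbox{throughout }M
\end{equation}
Assume $o$ is a local minimum of $\E_T$. By (\ref{eq:align}), $\nabla U(o)=0$. Let $A$ and $H$ be the Hessians of $U$ and $\E_T$ at $o$. Expanding (\ref{eq:align}) to second order gives $\langle Av,Hv\rangle\geq c|Av|^2$ for all $v$. Since $H\geq0$, this rules out any negative eigenvalue of $A$. Thus, in (\ref{eq:clifford}), all $b_j=0$ and all $c_j\geq0$. Therefore, $o$ is a global minimum of $U$.\fin

\begin{thebibliography}{99}
\bibitem{afsari} Afsari, B.: Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. Proc. Amer. Math. Soc. \textbf{139}, 655--673 (2011)
\bibitem{abm} Aveni, A., Bladt, M., Mukherjee, S.: Uniform consistency of generalized Fr\'echet means. arXiv:2408.07534
\bibitem{boas} Boas, R.P.: Entire Functions. Academic Press (1954)
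\bibitem{bourbaki} Bourbaki, N.: Lie Groups and Lie Algebras, Chapters 4--6 and 7--9. Springer (2002, 2005)
\bibitem{ce} Cheeger, J., Ebin, D.G.: Comparison Theorems in Riemannian Geometry. North-Holland (1975)
\bibitem{clerc} Clerc, J.L.: Fonctions sph\'eriques des espaces sym\'etriques compacts. Trans. Amer. Math. Soc. \textbf{306}, 421--431 (1988)
\bibitem{crittenden} Crittenden, R.: Minimum and conjugate points in symmetric spaces. Canad. J. Math. \textbf{14}, 320--328 (1962)
\bibitem{ehq} Eschenburg, J.H., Heintze, E., Quast, P.: Extrinsically symmetric spaces, submanifolds of Clifford type and a theorem of Harish-Chandra. arXiv:2502.18967
\bibitem{ferus} Ferus, D.: Symmetric submanifolds of Euclidean space. Math. Ann. \textbf{247}, 81--93 (1980)
\bibitem{hot} Heintze, E., Olmos, C., Thorbergsson, G.: Submanifolds with constant principal curvatures and normal holonomy groups. Internat. J. Math. \textbf{2}, 167--175 (1991)
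\bibitem{helgason} Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press (1978)
\bibitem{gga} Helgason, S.: Groups and Geometric Analysis. Academic Press (1984)
\bibitem{karcher} Karcher, H.: Riemannian center of mass and mollifier smoothing. Comm. Pure Appl. Math. \textbf{30}, 509--541 (1977)
\bibitem{lebarden} Le, H., Barden, D.: On the measure of the cut locus of a Fr\'echet mean. Bull. London Math. Soc. \textbf{46}, 698--708 (2014)
\bibitem{loos} Loos, O.: Charakterisierung symmetrischer R-R\"aume durch ihre Einheitsgitter. Math. Z. \textbf{189}, 211--226 (1985)
\bibitem{mh} McCormack, A., Hoff, P.: Equivariant estimation of Fr\'echet means. arXiv:2104.03397
\bibitem{sm1} Said, S., Manton, J.H.: The Riemannian barycentre as a proxy for global optimisation. arXiv:1902.03885
\bibitem{sm2} Said, S., Manton, J.H.: Riemannian barycentres of Gibbs distributions: new results on concentration and convexity in compact symmetric spaces. Information Geometry \textbf{4}, 329--362 (2021)
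\end{thebibliography}
\end{document}
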